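\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\intr}{\mathbf{int}}
\newcommand{\conv}{\mathbf{conv}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\begin{document}
\title{Packing Parallelotopes at All Scales:\\ Lifting Regions and Proper Progressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any parallelotope $Q\subset\R^n$ with a vertex at the origin, we find a single parallelotope $P$ with the same edge directions whose integer translates do not overlap and such that, for every $t>0$, the volume of $P\cap tQ$ is at least $c^n$ times the volume of $tQ$ modulo $\Z^n$. Here $c>0$ is an absolute constant. One can take $P$ to be the full-dimensional part of the lifting region of a maximal lattice-free simplex at one of its vertices. We then use this result to show that every generalized arithmetic progression of rank $d$ contains a proper progression with the same generators and at least a fraction $c^d$ of its elements. In both results an exponential loss is necessary.
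\end{abstract}

\section{Introduction}

Cutting planes from $n$ rows of a simplex tableau are often derived from the following relaxation, where $f\in\R^n\setminus\Z^n$:
\begin{equation}\label{eq:model}
\begin{array}{l}
\displaystyle f+\sum_{r\in\R^n} r\,\xi_r+\sum_{r\in\R^n} r\,\eta_r\in\Z^n,\\
\xi_r\in\R_+,\ \eta_r\in\Z_+,\quad \xi,\eta\text{ have finite support.}
\end{array}
\end{equation}
A convex set is {\em lattice-free} if its interior contains no integer point. Let $B$ be a maximal lattice-free polytope with $f\in\intr(B)$, and let $\psi$ be the gauge of $B-f$. A {\em lifting} of $\psi$ is a function $\pi\le\psi$ such that $\sum\psi(r)\xi_r+\sum\pi(r)\eta_r\ge1$ is valid for \eqref{eq:model}. The {\em lifting region} $\bar R(f)$ consists of the points where all minimal liftings agree with $\psi$. Minimal liftings are periodic, so this region matters only through its image in the torus $\T^n=\R^n/\Z^n$. The minimal lifting is unique exactly when that image has volume $\vol_{\T^n}(\bar R(f)/\Z^n)=1$; see \cite{dw,bcccz}.

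For a simplex with vertices $v^0,\dots,v^n$, the lifting region is a union of parallelotopes, one for each facet and each integer point on it \cite{bcccz}. An integer point $\sum_{j=1}^n\rho_jv^j$, with $\rho\ge0$ and $\sum_j\rho_j=1$, on the facet opposite to $v^0$ contributes
\begin{equation}\label{eq:R0}
\Bigl\{\,\sum_{j=1}^n\mu_j(v^j-f)\mathrel{\Big|}0\le\mu_j\le\rho_j,\ j=1,\dots,n\,\Bigr\}.
\end{equation}
Basu, Cornu\'ejols and K\"oppe \cite{bck} proved that $\vol_{\T^n}(\bar R(f)/\Z^n)$ is affine in $f$, and used \eqref{eq:R0} to move $f$ to a vertex. If each facet has one integer point in its relative interior, only one full-dimensional parallelotope then remains. They bounded its volume by Minkowski's theorem and settled the case of equality with the Minkowski--Haj\'os theorem. Later work \cite{ab,bp} extended the theory of volume~$1$ to other bodies.

We study the opposite question. If the edge directions of the parallelotope are prescribed, how much of the torus can it be guaranteed to occupy, and how much control does one have over its shape?

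\subsubsection*{Our Results}

Fix linearly independent vectors $r^1,\dots,r^n\in\R^n$. For $p\in\R^n_{>0}$ put
\[
Q(p)=\Bigl\{\,\sum_{j=1}^n\mu_jr^j\mathrel{\Big|}0\le\mu_j\le p_j\,\Bigr\},\qquad Q=Q(1,\dots,1).
\]
A set {\em packs} if its integer translates have disjoint interiors. If $Q(p)$ packs, then $\vol(Q(p)\cap tQ)\le\vol_{\T^n}(tQ/\Z^n)$ for all $t>0$. We prove that one choice of $p$ reverses all these inequalities, up to a constant factor per dimension.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $n$ and all linearly independent $r^1,\dots,r^n\in\R^n$, there exists $p\in\R^n_{>0}$ such that $Q(p)$ packs and
\begin{equation}\label{eq:main}
\vol\bigl(Q(p)\cap tQ\bigr)\ \ge\ c^n\,\vol_{\T^n}(tQ/\Z^n)\qquad\text{for every }t>0.
\end{equation}
\end{theorem}

Taking $t=1$ and $t$ large gives two statements that resemble the basis properties of a matroid.

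\begin{cor}\label{cor:two}
\begin{enumerate}[(a)]
\item $Q$ contains a parallelotope with the same edge directions that packs and has volume at least $c^n\vol_{\T^n}(Q/\Z^n)$.
\item If $Q$ packs, there is a parallelotope $P$ with the same edge directions that packs and satisfies $\vol(P)\ge c^n$ and $\vol(P\cap Q)\ge c^n\vol(Q)$.
\end{enumerate}
\end{cor}

The closest earlier result is due to Davenport \cite{dav}; see also \cite[Section 7.6]{german}. He obtained a packing parallelotope whose sides are a permutation of the successive minima of $Q-Q$, multiplied by a constant depending on $n$. This gives \eqref{eq:main} with an $n$-dependent constant in place of $c^n$. The limiting case $t\to\infty$ of \eqref{eq:main} is Mordell's inverse problem for linear forms \cite{mordell}, for which Shapira and Weiss \cite{sw} proved the lower bound $n^{-n/2}$. A bound for that problem says nothing about the shape of $Q(p)$. Most of our work goes into controlling the shape, which is what \eqref{eq:main} requires at finite~$t$. For lattices over a polynomial ring, the analogous statement holds without loss and is given by the shifted Popov normal form \cite{blv}.

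The parallelotope in Theorem~\ref{thm:main} can be realized as a lifting region.

\begin{theorem}\label{thm:lifting}
In Theorem~\ref{thm:main} one can choose $p$ so that the following holds. There is a maximal lattice-free simplex $\Delta$ whose edges at a vertex $v^0$ have directions $r^1,\dots,r^n$, whose facet opposite to $v^0$ contains exactly one integer point, and for which the parallelotope \eqref{eq:R0} at $f=v^0$ is $Q(p)$. Moreover,
\[
\vol_{\T^n}(\bar R(f)/\Z^n)\ge\lambda_0(f)\,c^n\qquad\text{for all }f\in\intr(\Delta),
\]
where $\lambda_0(f)$ is the barycentric coordinate of $f$ that belongs to $v^0$.
\end{theorem}

Note that only the edge directions at $v^0$ are prescribed here. The position of $v^0$ and the opposite facet are chosen in the proof.

Theorem~\ref{thm:main} also has a discrete form. Let $g_1,\dots,g_d$ be elements of an abelian group. For $N\in(\Z_{>0}\cup\{\infty\})^d$, consider the {\em generalized arithmetic progression}
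\[
A(N)=\{\,x_1g_1+\dots+x_dg_d\mid x\in\Z^d,\ 0\le x_i<N_i\,\}.
\]
It is {\em proper} if different vectors $x$ give different sums. Tao and Vu \cite[Theorem~3.38]{tvbook}, \cite{tv} showed that every finite progression of rank $d$ contains a proper one, possibly with other generators, at the cost of a factor $d^{O(d)}$ in size. We reduce this factor to an exponential one, keep the generators, and treat all dilates at once.

\begin{theorem}\label{thm:gap}
For all $g_1,\dots,g_d$ and $N\in\Z_{>0}^d$, there is $M\in(\Z_{>0}\cup\{\infty\})^d$ such that $A(M)$ is proper and
\[
c^d\,|A(tN)|\ \le\ \prod_{i=1}^d\min\{M_i,tN_i\}\ \le\ |A(tN)|\qquad\text{for every }t\in\Z_{>0}.
\]
In particular, $A(N)$ contains a proper progression with the same generators and at least $c^d|A(N)|$ elements.
\end{theorem}

Thus, in a system of linear equations in $d$ bounded integer variables, one can lower the upper bounds so that no right-hand side has two solutions, while a fraction $c^d$ of the feasible right-hand sides remains feasible. Section~\ref{sec:examples} shows that Theorems~\ref{thm:main} and~\ref{thm:gap} are best possible up to the value of $c$. We do not compute this value.

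To prove these results we replace successive minima by slopes. A lattice is {\em stable} if it has determinant $1$ and each of its sublattices, of any rank, has determinant at least $1$. For a primitive sublattice $M\subseteq L$, we write $L/M$ for the orthogonal projection of $L$ to $\spn(M)^\perp$. Every lattice $L$ of rank $k$ has a {\em canonical filtration} by primitive sublattices, whose successive quotients are stable lattices scaled by increasing factors $e^\tau$ \cite{stuhler,grayson}. The exponents $\tau$, each repeated according to the rank of its quotient, are the {\em slopes} $\tau_1\le\dots\le\tau_k$ of $L$. Put
\[
E(L)=|\tau_1|+\dots+|\tau_k|,
\]
and for $s\in\R^k$ let $e^{-s}$ be the diagonal matrix with entries $e^{-s_i}$. The main step is the following theorem.

\begin{theorem}\label{thm:slopes}
There is an absolute constant $C$ such that for every lattice $\Lambda\subset\R^n$ of rank $n$, with slopes $\tau_1,\dots,\tau_n$, there exists $s\in\R^n$ with $E(e^{-s}\Lambda)\le Cn$ and
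\[
\sum_{i=1}^n\min\{s_i,x\}\ \ge\ \sum_{i=1}^n\min\{\tau_i,x\}-Cn\qquad\text{for all }x\in\R.
\]
\end{theorem}

Shapira and Weiss \cite{sw} and Solan \cite{solan} showed by topological methods that a diagonal scaling can make a lattice stable (in \cite{sw}, in the limit). Theorem~\ref{thm:slopes} gives up exact stability in order to locate the scaling. Its proof, in Sections~\ref{sec:split} and~\ref{sec:scaling}, is elementary. In Section~\ref{sec:proofs} we deduce the other theorems, using the reverse Minkowski theory of Regev and Stephens-Davidowitz \cite{rs} and the slicing theorem of Klartag and Lehec \cite{kl}.

\section{Splitting a Lattice Along Coordinates}\label{sec:split}

In this section and the next, a lattice in $\R^k$ has rank $k$. Sublattices may have smaller rank, and the zero lattice has determinant $1$. We write $u^+=\max\{u,0\}$.

We use two standard properties of the canonical filtration \cite{grayson}. The quotient of any two of its members has as its slopes the corresponding consecutive slopes of $L$. Every sublattice $N$ of rank $r$ satisfies $\log\det N\ge\tau_1+\dots+\tau_r$, with equality for the members of the filtration. Hence
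\begin{align}
\nu^-_L(x)&:=\sum_i(x-\tau_i)^+=\max_N\,\bigl(x\rank N-\log\det N\bigr),\label{eq:numinus}\\
\nu^+_L(x)&:=\sum_i(\tau_i-x)^+=\max_M\,\bigl(\log\det(L/M)-x\rank(L/M)\bigr),\label{eq:nuplus}
\end{align}
where $N$ ranges over sublattices and $M$ over primitive sublattices. Both functions are $k$-Lipschitz, and
\begin{equation}\label{eq:diff}
\nu_L^+(x)-\nu_L^-(x)=\log\det L-kx,\qquad E(L)=\nu_L^-(0)+\nu_L^+(0).
\end{equation}
Multiplying $L$ by $e^u$ adds $u$ to every slope.

For a linear isomorphism $T$ of Euclidean spaces with singular values $\sigma_i$, and for $m\ge0$, put
\[
\delta_T^\pm(m)=\sum_i(\pm\log\sigma_i-m)^+ .
\]
By the interlacing of singular values, $\delta_T^\pm(m)$ does not increase if $T$ is replaced by its restriction to a subspace or by the map it induces on a quotient. A formula containing $\pm$ stands for two formulas, one with the upper signs and one with the lower signs.

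\begin{lemma}\label{lem:basic}
Let $x\in\R$ and $m\ge0$.
\begin{enumerate}[(a)]
\item If $M\subseteq L$ is primitive, then $\nu_L^\pm(x)\le\nu_M^\pm(x)+\nu_{L/M}^\pm(x)$.
\item $\nu^\pm_{TL}(x\pm m)\le\nu_L^\pm(x)+\delta_T^\pm(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N$ be a sublattice and $N'$ its image in $L/M$. Then $\rank N=\rank(N\cap M)+\rank N'$. Since $N'$ is an injective orthogonal projection of $N/(N\cap M)$, we also have $\det N\ge\det(N\cap M)\det N'$. Now \eqref{eq:numinus} gives the claim for $\nu^-$, and \eqref{eq:diff} gives it for $\nu^+$.

(b) On an $r$-dimensional subspace, $T$ multiplies volumes by at least the product of its $r$ smallest singular values, which is at least $\exp(-rm-\delta_T^-(m))$. On an $r$-dimensional quotient, it multiplies volumes by at most the product of its $r$ largest singular values, which is at most $\exp(rm+\delta_T^+(m))$. Apply \eqref{eq:numinus} and \eqref{eq:nuplus}.
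\end{proof}

In particular, for a lattice $\Lambda\subset\R^k$ and $s,s'\in\R^k$,
\begin{gather}
E(e^{-s'}\Lambda)\le E(e^{-s}\Lambda)+\|s-s'\|_1,\label{eq:lip}\\
\nu_\Lambda^+(b)\le\nu^+_{e^{-s}\Lambda}(0)\quad\text{if }s_i\le b\text{ for all }i.\label{eq:mono}
\end{gather}

The next lemma assigns separate coordinates to the pieces of a flag. Its error terms decay exponentially, and this is what allows us to apply it many times. The coordinates are chosen by the classical rule of maximal volume; see for example~\cite{gt}.

\begin{lemma}\label{lem:split}
Let $\Lambda\subset\R^k$ be a lattice with primitive sublattices $M_1\subseteq M_2$, and put $G_1=M_1$, $G_2=M_2/M_1$, $G_3=\Lambda/M_2$. There are a partition $\{1,\dots,k\}=I_1\cup I_2\cup I_3$ with $|I_h|=\rank G_h$, and lattices $\Lambda_h\subset\R^{I_h}$, such that the following hold for all $x\in\R$.
\begin{enumerate}[(i)]
\item $\nu^\pm_{\Lambda_h}(x\pm m)\le\nu^\pm_{G_h}(x)+ke^{-m/2}$ for all $m\ge0$ and $h=1,2,3$.
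\item Let $g\ge0$, and let $s=(s^1,s^2,s^3)$ with $s^h\in\R^{I_h}$. Suppose that $s_i+g\le s_j$ whenever $i\in I_h$, $j\in I_{h'}$ and $h<h'$. Then
\[
\nu^\pm_{e^{-s}\Lambda}(x)\le\sum_{h=1}^3\nu^\pm_{e^{-s^h}\Lambda_h}(x)+ke^{-g}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first split along one primitive sublattice $M$, of rank $r$. Nothing has to be done if $r=0$ or $r=k$. Let $V=\spn(M)$. Choose a set $I$ of $r$ coordinates for which the coordinate projection $T'\colon V\to\R^I$ has the largest absolute determinant, and let $J$ be its complement. Then $V=\{(u,Au)\mid u\in\R^I\}$ for a matrix $A$. Up to sign, each minor of $A$ is the determinant of another coordinate projection of $V$ divided by that of $T'$. So all minors of $A$ have absolute value at most~$1$.

If a $(k-r)\times r$ matrix $H$ has all its $j\times j$ minors bounded by $\theta^j$ in absolute value, for every $j$, then the Cauchy--Binet formula gives
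\begin{equation}\label{eq:cb}
\det(\mathrm{Id}+H^TH)\le\sum_{j\ge0}\binom rj\binom{k-r}j\theta^{2j}\le(1+\theta)^k\le e^{k\theta}.
\end{equation}

The map $y\mapsto y_J-Ay_I$ has kernel $V$. Let $T''$ be its restriction to $V^\perp=\{(-A^Tv,v)\mid v\in\R^J\}$, and put
\[
\Lambda'=T'M,\qquad \Lambda''=T''(\Lambda/M)=\{\,y_J-Ay_I\mid y\in\Lambda\,\}.
\]
Apart from values equal to $1$, the singular values of $T'$ are $(1+\sigma^2)^{-1/2}$ and those of $T''$ are $(1+\sigma^2)^{1/2}$, where $\sigma$ runs over the singular values of $A$. Thus $\delta^+_{T'}=\delta^-_{T''}=0$. Since $e^{-2m}(1+\sigma^2)\le1+e^{-2m}\sigma^2$, inequality \eqref{eq:cb} with $H=e^{-m}A$ gives
\begin{equation}\label{eq:tail}
\delta^-_{T'}(m)=\delta^+_{T''}(m)\le\tfrac12\log\det(\mathrm{Id}+e^{-2m}A^TA)\le\tfrac k2e^{-m}.
\end{equation}

Now suppose that $s_i+g\le s_j$ for all $i\in I$, $j\in J$. The space $e^{-s}V$ is the graph of $A_s=e^{-s_J}Ae^{s_I}$, whose $j\times j$ minors are at most $e^{-gj}$ in absolute value. Carrying out the above construction for $e^{-s}M\subseteq e^{-s}\Lambda$, with the same set $I$, yields the lattices $e^{-s_I}\Lambda'$ and $e^{-s_J}\Lambda''$. Of the two maps involved, one is a contraction and the other is the inverse of a contraction. By \eqref{eq:cb}, each changes volumes by a factor of at most $\exp(\frac k2e^{-g})$. Lemma~\ref{lem:basic}(a), followed by Lemma~\ref{lem:basic}(b) for the inverse maps with $m=0$, gives
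\begin{equation}\label{eq:couple}
\nu^\pm_{e^{-s}\Lambda}(x)\le\nu^\pm_{e^{-s_I}\Lambda'}(x)+\nu^\pm_{e^{-s_J}\Lambda''}(x)+\tfrac k2e^{-g}.
\end{equation}

To prove the lemma, split $\Lambda$ along $M_2$ and put $\Lambda_3=\Lambda''$. Then split $\Lambda'$ along $T'M_1$ to obtain $\Lambda_1$ and $\Lambda_2$. Two applications of \eqref{eq:couple} give (ii). Each $\Lambda_h$ arises from $G_h$ by at most two maps, each of which is a map as in \eqref{eq:tail}, or a restriction or quotient of one. Applying Lemma~\ref{lem:basic}(b) to each of them with parameter $m/2$ gives~(i).
\end{proof}

\section{Diagonal Scalings that Follow the Slopes}\label{sec:scaling}

This section is devoted to Theorem~\ref{thm:slopes}. We prove a stronger statement that is suited to induction. In it, the entries of $s$ are confined to an interval $[a,b]$, and we pay for the slopes that lie outside a smaller interval $[a+\alpha,b-\beta]$. The {\em margins} $\alpha$ and $\beta$ absorb the distortion caused by Lemma~\ref{lem:split}. The parameter $\ell$ trades accuracy in the first conclusion against accuracy in the second.

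\begin{prop}\label{prop:rec}
There are absolute constants $C_1,C_2,C_3$ with the following property. Let $\Lambda\subset\R^k$ be a lattice, and let $\ell\ge1$, $a\le b$ and $\alpha,\beta\in[0,\ell]$. Then there exists $s\in[a,b]^k$ such that
\begin{multline}\label{eq:rec1}
E(e^{-s}\Lambda)\le\nu_\Lambda^-(a+\alpha)+\nu_\Lambda^+(b-\beta)\\
+k\Bigl(C_1+C_2\ell^{-1/8}+600\,\ell^{1/4}\Bigl(\frac1{1+\alpha}+\frac1{1+\beta}\Bigr)\Bigr)
\end{multline}
and
\begin{equation}\label{eq:rec2}
\sum_{i=1}^k(s_i-x)^+\le\nu_\Lambda^+(x)+C_3\ell k\qquad\text{for all }x\in[a,b].
\end{equation}
\end{prop}

Theorem~\ref{thm:slopes} follows quickly from this.

\begin{proof}[Proof of Theorem~\ref{thm:slopes}]
Apply Proposition~\ref{prop:rec} with $a=\tau_1$, $b=\tau_n$, $\alpha=\beta=0$ and $\ell=1$. Then $E(e^{-s}\Lambda)\le C'n$, where $C'=C_1+C_2+1200$. Inequality \eqref{eq:rec2} is trivial for $x>b$. It also extends to $x<a$, where both of its sides are linear with slope $-n$. Finally,
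\[
\sum_i\tau_i-\sum_is_i=\log\det(e^{-s}\Lambda)\le E(e^{-s}\Lambda)\le C'n.
\]
Since $\min\{u,x\}=u-(u-x)^+$, the theorem holds with $C=C'+C_3$.
\end{proof}

We begin the proof of the proposition with short intervals, for which \eqref{eq:rec2} is not an issue.

\begin{lemma}\label{lem:short}
There is an absolute constant $C_1$ with the following property. Let $\Lambda\subset\R^k$ be a lattice, and let $\ell\ge1$, $0\le b-a\le6\ell$ and $\alpha,\beta\ge0$. Then there exists $s\in[a,b]^k$ with
\[
E(e^{-s}\Lambda)\le\nu_\Lambda^-(a+\alpha)+\nu_\Lambda^+(b-\beta)+k\Bigl(C_1+324\,\ell^{1/4}\Bigl(\frac1{1+\alpha}+\frac1{1+\beta}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\Phi_R(L)=\nu_L^-(-R)+\nu_L^+(R)=\sum_i(|\tau_i|-R)^+$.

\medskip\noindent{\bf Claim.}
{\em For every lattice $L\subset\R^k$ and every $R\ge0$, there exists $s$ with $\|s\|_\infty\le R+30R^{1/8}$ and $E(e^{-s}L)\le\Phi_R(L)+C_1k$.}

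\medskip
Suppose that $R\ge8$. Put $m=R^{1/8}$ and $R'=R/2+m$, so that $R'\le3R/4$. Apply Lemma~\ref{lem:split} to $L$, with $M_1=M_2$ the member of the canonical filtration that carries the slopes $\le0$. Let $s$ be $-R/2$ on $I_1$ and $R/2$ on $I_3$. By part (i) of that lemma,
\[
\Phi_{R'}(e^{R/2}\Lambda_1)=\nu^-_{\Lambda_1}(-R-m)+\nu^+_{\Lambda_1}(m)\le\nu_L^-(-R)+2ke^{-m/2},
\]
because $\nu^+_{G_1}(0)=0$. In the same way, $\Phi_{R'}(e^{-R/2}\Lambda_3)\le\nu_L^+(R)+2ke^{-m/2}$. Part (ii) with $g=R$ now gives
\[
\Phi_{R'}(e^{-s}L)\le\Phi_R(L)+6ke^{-m/2}.
\]

Repeat this step along the sequence $R_0=R$, $R_{j+1}=R_j/2+R_j^{1/8}$, and stop at the first index $N$ with $R_N<8$; possibly $N=0$. Let $s$ be the sum of the vectors used. Then
\[
\|s\|_\infty\le\sum_{j<N}\frac{R_j}2=R_0-R_N+\sum_{j<N}R_j^{1/8}\le R+R^{1/8}\sum_{j\ge0}(3/4)^{j/8}\le R+30R^{1/8}.
\]
Since $R_{N-1-i}\ge(4/3)^i$, the errors add up to at most $6k\sum_{i\ge0}\exp(-\frac12(4/3)^{i/8})$, and this series converges. As $E\le\Phi_{R_N}+8k$, the claim follows.

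\medskip
If $a+\alpha>b-\beta$, choose $x\in[a,b]\cap[b-\beta,a+\alpha]$ and let all $s_i=x$. Then $E(e^{-s}\Lambda)=\nu_\Lambda^-(x)+\nu_\Lambda^+(x)$, which proves the lemma in this case.

Otherwise write $[a+\alpha,b-\beta]=[z-R,z+R]$, where $R\le3\ell$, and apply the claim to $e^{-z}\Lambda$. We obtain $s\in[a+\alpha-\omega,\,b-\beta+\omega]^k$, with $\omega=35\ell^{1/8}$, such that
\[
E(e^{-s}\Lambda)\le\nu_\Lambda^-(a+\alpha)+\nu_\Lambda^+(b-\beta)+C_1k.
\]
Move each $s_i$ to the nearest point of $[a,b]$. By \eqref{eq:lip}, this costs at most $k(\omega-\alpha)^++k(\omega-\beta)^+$. It remains to note that $(\omega-\alpha)(1+\alpha)\le(\omega+1)^2/4\le324\,\ell^{1/4}$, and likewise for $\beta$.
\end{proof}

For a long interval we cut on both sides of the median slope. The middle block is covered by Lemma~\ref{lem:short}, and each outer block has at most half the rank. We increase $\ell$ as we descend, so that the errors in \eqref{eq:rec1} are summable. The halving of the rank compensates for this increase in \eqref{eq:rec2}.

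\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Let $C_1$ be as in Lemma~\ref{lem:short}, and put
\[
B=600,\quad C_2=225B,\quad C_4=2+C_1+C_2+3B,\quad C_3=4(2C_4+11).
\]
We use induction on $k$, the case $k=0$ being trivial. Put $W=\ell^{3/8}\le\ell$ and $\ell'=3\ell/2$.

\medskip\noindent{\em The cuts.}
Choose $z_0$ so that at most $k/2$ slopes of $\Lambda$ lie strictly on either side of it, and let $z$ be the point of $[a,b]$ nearest to $z_0$. Since $\int(3W-|u|)^+du=9W^2$, every interval of length $\ell$ contains a point $\gamma$ with
\begin{equation}\label{eq:cut}
\sum_i(3W-|\tau_i-\gamma|)^+\le9kW^2/\ell=9k\ell^{-1/4}.
\end{equation}

If $z-3\ell\ge a$, choose such a point $\gamma_1\in[z-2\ell,z-\ell]$. Let $M_1$ be the member of the canonical filtration that carries the slopes $\le\gamma_1$, and put
\[
[a_1,b_1]=[a,\gamma_1-W],\qquad a_2=\gamma_1+W.
\]
Here $z>a$, so $z\le z_0$, and therefore $\rank M_1\le k/2$. If $z-3\ell<a$, put $M_1=\{0\}$ and $a_2=a$, and omit block~$1$.

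If $z+3\ell\le b$, choose such a point $\gamma_2\in[z+\ell,z+2\ell]$. Let $M_2$ carry the slopes $\le\gamma_2$, and put
\[
b_2=\gamma_2-W,\qquad [a_3,b_3]=[\gamma_2+W,b].
\]
As before, $\rank(\Lambda/M_2)\le k/2$. If $z+3\ell>b$, put $M_2=\Lambda$ and $b_2=b$, and omit block~$3$.

In all cases $0\le b_2-a_2\le6\ell$, and consecutive intervals are at distance $2W$. We call $a$ and $b$ the {\em old} endpoints and the others {\em new}. Give the margin $3\alpha/4$ to $a$, the margin $3\beta/4$ to $b$, and the margin $W$ to each new endpoint.

Let $G_h$ and $\Lambda_h$ be as in Lemma~\ref{lem:split}, and let $k_h$ be their rank. The slopes of the $G_h$ partition those of $\Lambda$. With the margins just chosen, obtain $s^h\in[a_h,b_h]^{k_h}$ from Lemma~\ref{lem:short} for $h=2$, and from the induction hypothesis with parameter $\ell'$ for $h=1,3$. Let $s=(s^1,s^2,s^3)$ and $E_h=E(e^{-s^h}\Lambda_h)$.

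\medskip\noindent{\em Proof of \eqref{eq:rec1}.}
By Lemma~\ref{lem:split}(ii),
\[
E(e^{-s}\Lambda)\le\sum_hE_h+2ke^{-2W}\le\sum_hE_h+k\ell^{-1/8}.
\]
The bound for $E_h$ has a constant part and two terms for each endpoint. The constant parts add up to at most $k(C_1+0.96\,C_2\ell^{-1/8})$, since $(2/3)^{1/8}<0.96$.

Consider the old endpoint $a$, and let $h$ be the block it belongs to. By Lemma~\ref{lem:split}(i) with $m=\alpha/4$, its first term is
\[
\nu^-_{\Lambda_h}(a+3\alpha/4)\le\nu^-_{G_h}(a+\alpha)+ke^{-\alpha/8}\le\nu^-_\Lambda(a+\alpha)+\frac{8k}{1+\alpha}.
\]
Its second term is at most $\frac43\cdot324\,k\ell^{1/4}/(1+\alpha)$ if $h=2$, and at most $\frac43\cdot\frac12(3/2)^{1/4}Bk\ell^{1/4}/(1+\alpha)$ if $h=1$. Both numerical coefficients are below $450$. So $a$ contributes at most $\nu^-_\Lambda(a+\alpha)+Bk\ell^{1/4}/(1+\alpha)$. In the same way, $b$ contributes at most $\nu^+_\Lambda(b-\beta)+Bk\ell^{1/4}/(1+\beta)$.

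Next consider a cut $\gamma$ between blocks $h$ and $h+1$. The slopes of $G_h$ are at most $\gamma$, and those of $G_{h+1}$ exceed $\gamma$. By Lemma~\ref{lem:split}(i) and \eqref{eq:cut}, the first terms of its two endpoints add up to
\begin{align*}
\nu^+_{\Lambda_h}(\gamma-2W)+\nu^-_{\Lambda_{h+1}}(\gamma+2W)
&\le\nu^+_{G_h}(\gamma-3W)+\nu^-_{G_{h+1}}(\gamma+3W)+2ke^{-W/2}\\
&\le9k\ell^{-1/4}+4k/W\le13k\ell^{-1/8}.
\end{align*}
The second term of a new endpoint is at most $Bk(\ell')^{1/4}/W\le2Bk\ell^{-1/8}$.

There are at most two cuts and four new endpoints. The coefficient of $k\ell^{-1/8}$ is therefore at most $0.96\,C_2+1+26+8B\le C_2$. This proves \eqref{eq:rec1}.

\medskip\noindent{\em Proof of \eqref{eq:rec2}.}
We first bound the sum of the entries in one block. The margins are at most $\ell$, so the bounds for $E_h$ imply
\[
E_h\le\nu^-_{\Lambda_h}(a_h)+\nu^+_{\Lambda_h}(b_h)+C_4\ell k.
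\]
Let $L_h=e^{-s^h}\Lambda_h$. By \eqref{eq:diff} and \eqref{eq:mono},
\[
\nu^+_{\Lambda_h}(a_h)-\nu^-_{\Lambda_h}(a_h)-\sum_{i\in I_h}(s_i-a_h)=\log\det L_h=2\nu^+_{L_h}(0)-E_h\ge\nu^+_{\Lambda_h}(b_h)-E_h.
\]
Combining the two displays, and then using Lemma~\ref{lem:split}(i) with $m=0$, we obtain
\begin{equation}\label{eq:sum}
\sum_{i\in I_h}(s_i-a_h)\le\nu^+_{\Lambda_h}(a_h)+C_4\ell k\le\nu^+_{G_h}(a_h)+(C_4+1)\ell k.
\end{equation}

Now fix $x\in[a,b]$ and put $S_h=\sum_{i\in I_h}(s_i-x)^+$. There are three cases.
\begin{itemize}
\item If $x\ge b_h$, then $S_h=0$.
\item If $a_h\le x<b_h$, which holds for at most one $h$, then $S_h\le6\ell k$ when $h=2$. When $h\ne2$, the induction hypothesis and Lemma~\ref{lem:split}(i) give
\[
S_h\le\nu^+_{\Lambda_h}(x)+C_3\ell'k_h\le\nu^+_{G_h}(x)+k+\tfrac34C_3\ell k.
\]
\item If $x<a_h$, which holds for at most two $h$, then $a_h$ is a new endpoint. Every slope $\tau$ of $G_h$ then exceeds $a_h-W$, so $(\tau-a_h)^++a_h-x\le(\tau-x)^++W$. By \eqref{eq:sum},
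\[
S_h\le\nu^+_{G_h}(x)+(C_4+2)\ell k.
\]
\end{itemize}
Since $\sum_h\nu^+_{G_h}(x)=\nu^+_\Lambda(x)$, we conclude that
\[
\sum_hS_h\le\nu^+_\Lambda(x)+\bigl(\tfrac34C_3+2C_4+11\bigr)\ell k=\nu^+_\Lambda(x)+C_3\ell k.\qedhere
\]
\end{proof}

\section{Lifting Regions and Progressions}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:lifting}}

For a lattice $L\subset\R^n$, let $\vol(X/L)$ be the volume of the image of $X$ in $\R^n/L$, with the measure induced by Lebesgue measure. The box $\prod_i[0,p_i]$ packs with respect to $L$ if and only if no nonzero $y\in L$ has $|y_i|<p_i$ for all $i$.

We need one deep result. Regev and Stephens-Davidowitz bounded the covering radius of a stable lattice of rank $k$ by a constant times $\sqrt k$ times the largest isotropic constant of a symmetric convex body of dimension at most $k$. Klartag and Lehec proved that isotropic constants are bounded. Together these give the following.

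\begin{theorem}[{\cite[Section 6]{rs} and \cite{kl}}]\label{thm:rs}
There is an absolute constant $K$ such that every stable lattice of rank $k$ has Euclidean covering radius at most $K\sqrt k$.
\end{theorem}

It allows us to estimate the volume of a cube modulo a lattice in terms of slopes.

\begin{lemma}\label{lem:count}
There is an absolute constant $C_5$ such that for every lattice $L\subset\R^n$ of rank $n$, with slopes $\tau_i$, and every $x\in\R$,
\[
e^{-C_5n}\ \le\ \vol([0,e^x]^n/L)\,\exp\Bigl(-\sum_i\min\{\tau_i,x\}\Bigr)\ \le\ 2^n.
\]
\end{lemma}

\begin{proof}
After scaling $L$ we may assume that $x=0$. Then $\sum_i\min\{\tau_i,0\}=-\nu_L^-(0)$.

Let $M$ be the member of the canonical filtration that carries the slopes $\le0$, and let $r$ be its rank. The projection of the unit cube to $\spn(M)^\perp$ is a zonotope of volume at most $\binom nr$. Hence
\[
\vol([0,1]^n/L)\le\vol([0,1]^n/M)\le\tbinom nr\det M\le2^ne^{-\nu_L^-(0)}.
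\]

For the lower bound, put $\Theta(L)=\sum_{y\in L}e^{-\pi\|y\|^2}$. Let $\Gamma$ be stable of rank $k$. By Theorem~\ref{thm:rs}, each point $u$ in the Voronoi cell of $y\in\Gamma$ satisfies $\|u\|^2\le2\|y\|^2+2K^2k$. The cells have volume $1$, so
\[
\Theta(\Gamma)\le e^{\pi K^2k}\int_{\R^k}e^{-\pi\|u\|^2/2}\,du=\bigl(\sqrt2\,e^{\pi K^2}\bigr)^k.
\]
Poisson summation gives the standard inequalities $\Theta(L)\le\Theta(M)\Theta(L/M)$ for primitive $M$, and $\Theta(e^\tau\Gamma)\le e^{k(-\tau)^+}\Theta(\Gamma)$. Applying them along the canonical filtration yields $\Theta(L)\le(\sqrt2\,e^{\pi K^2})^ne^{\nu_L^-(0)}$. Each coset of $L$ meets the unit cube in at most $|L\cap[-1,1]^n|\le e^{\pi n}\Theta(L)$ points. Thus $\vol([0,1]^n/L)\ge e^{-\pi n}/\Theta(L)$, as required.
\end{proof}

We next pass from a cube with a large image to a lattice-free simplex. The argument uses the optimal solutions of a group problem, and rests on Gomory's observation that such solutions are irreducible \cite{gomory}. For $w,p\in\R^n_{>0}$, put
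\[
\Delta(p)=\{\,x\in\R^n\mid x\ge-p,\ w\cdot x\le0\,\}.
\]

\begin{lemma}\label{lem:simplex}
Let $L\subset\R^n$ be a lattice of rank $n$, and let $v=\vol([0,1]^n/L)$. Let $w\in[1,2]^n$ satisfy $w\cdot y\ne0$ for all nonzero $y\in L$. Then there is $p\in\R^n_{>0}$ such that $\Delta(p)$ is maximal lattice-free with respect to $L$ and
\[
\prod_i\min\{p_i,1\}\ge v^2(3e^2)^{-2n}.
\]
\end{lemma}

\begin{proof}
In each coset of $L$, the function $w\cdot x$ has a unique minimizer among the nonnegative points. Let $D$ be the set of those minimizers that satisfy $w\cdot x\le2n$. It is a Borel set, it maps injectively to $\R^n/L$, and it meets every coset that meets the unit cube. Hence $\vol(D)\ge v$.

Put $\kappa=v^2(3e^2)^{-2n}$. If $\prod_i\min\{x_i,1\}\le\kappa$ held for all $x\in D$, then we would have
\[
v\le\vol(D)\le\kappa^{1/2}e^{2n}\Bigl(\int_0^\infty\min\{u,1\}^{-1/2}e^{-u}\,du\Bigr)^n<\kappa^{1/2}(3e^2)^n=v.
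\]
So some $\bar x\in D$ has $\prod_i\min\{\bar x_i,1\}>\kappa$. The simplex $\Delta(\bar x)$ is lattice-free, since a lattice point $y$ in its interior would give a nonnegative point $\bar x+y$ with $w\cdot(\bar x+y)<w\cdot\bar x$.

The set of $p\ge\bar x$ for which $\Delta(p)$ is lattice-free is closed. It is also bounded, because $\Delta(p)$ is a translate of a fixed simplex dilated by $w\cdot p$. Choose $p$ in this set with $w\cdot p$ maximal. For each $i$ and each $\varepsilon\in(0,1)$, the interior of $\Delta(p+\varepsilon e^i)$ contains a lattice point, where $e^i$ is the $i$th unit vector. Only finitely many lattice points can occur, so one of them occurs for all $\varepsilon$. It lies in the relative interior of the facet $x_i=-p_i$ of $\Delta(p)$. The remaining facet contains $0$ in its relative interior. A lattice-free polytope with a lattice point in the relative interior of each facet is maximal \cite{lo}.
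\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lifting}]
Change coordinates so that $r^j=e^j$. This multiplies all volumes by the same factor, takes $Q$ to the unit cube, and takes $\Z^n$ to a lattice $\Lambda$ with slopes $\tau_i$. Let $s$ be given by Theorem~\ref{thm:slopes}, and put $L=e^{-s}\Lambda$. Since $\nu_L^-(0)\le E(L)\le Cn$, Lemma~\ref{lem:count} gives
\[
\vol([0,1]^n/L)\ge e^{-(C+C_5)n}.
\]
Almost every $w\in[1,2]^n$ meets the hypothesis of Lemma~\ref{lem:simplex}. That lemma yields a maximal lattice-free simplex $\Delta=\Delta(\bar p)$ for $L$, with $\prod_i\min\{\bar p_i,1\}\ge c_1^n$ for an absolute constant $c_1>0$. Put $p_i=e^{s_i}\bar p_i$. For $t=e^x$, Theorem~\ref{thm:slopes} and the upper bound in Lemma~\ref{lem:count} give
\begin{align*}
\prod_i\min\{p_i,t\}&\ge\prod_i\min\{\bar p_i,1\}\,\prod_i\min\{e^{s_i},t\}\\
&\ge c_1^ne^{-Cn}\exp\Bigl(\sum_i\min\{\tau_i,x\}\Bigr)\ge\Bigl(\frac{c_1}{2e^C}\Bigr)^n\vol([0,t]^n/\Lambda).
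\end{align*}
This is \eqref{eq:main} with $c=c_1/(2e^C)$.

The remaining assertions are invariant under linear maps, so we check them for $L$ and $\Delta$. The vertices of $\Delta$ are $v^0=-\bar p$ and $v^j=-\bar p+(w\cdot\bar p/w_j)e^j$. By the choice of $w$, the only lattice point on the facet opposite to $v^0$ is
\[
0=\sum_{j=1}^n\rho_jv^j,\qquad \rho_j=\frac{w_j\bar p_j}{w\cdot\bar p}.
\]
For $f\in\Delta$ with $w\cdot f<0$, let $R_0(f)$ be the corresponding parallelotope \eqref{eq:R0}. Then $R_0(v^0)=\prod_j[0,\bar p_j]$, which is $Q(p)$ in the original coordinates.

We claim that $R_0(f)$ packs. Otherwise some nonzero $y\in L$ has the form $y=\sum_j\mu_j(v^j-f)$ with $|\mu_j|<\rho_j$. Replacing $y$ by $-y$ if necessary, we may assume that $w\cdot y<0$, which means that $\sum_j\mu_j<0$. Then
\[
y=f+\sum_j(\rho_j+\mu_j)(v^j-f),
\]
where the coefficients are positive and sum to less than $1$. So $y$ is interior to $\conv\{f,v^1,\dots,v^n\}\subseteq\Delta$, a contradiction. The case $f=v^0$ completes the proof of Theorem~\ref{thm:main}.

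Finally, as in \cite{bck}, the volume of $R_0(f)$ is affine in $f$:
\[
\vol(R_0(f))=\lvert\det(v^1-f,\dots,v^n-f)\rvert\prod_j\rho_j=\lambda_0(f)\,\vol(R_0(v^0)).
\]
Taking $t$ large in \eqref{eq:main} gives $\vol(R_0(v^0))\ge c^n\det L$. For $f\in\intr(\Delta)$, the set $R_0(f)$ packs and lies in the lifting region. This proves Theorem~\ref{thm:lifting}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $\Lambda_0\subseteq\Z^d$ be the kernel of the map $x\mapsto\sum_ix_ig_i$. Choose a subgroup $\Lambda_1\subseteq\Z^d$ whose span is complementary to that of $\Lambda_0$, and put $\Lambda^{(j)}=\Lambda_0+j\Lambda_1$ for $j=1,2,\dots$. Each $\Lambda^{(j)}$ has rank $d$. After a linear change of coordinates, Theorem~\ref{thm:main} applies to $\Lambda^{(j)}$ and the box $Q=\prod_i[0,N_i]$. It gives a box with sides $p_i^{(j)}$ that packs with respect to $\Lambda^{(j)}$ and satisfies
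\[
\prod_i\min\{p_i^{(j)},tN_i\}\ge c^d\vol(tQ/\Lambda^{(j)})\qquad\text{for all }t>0.
\]
Pass to a subsequence along which each $\lceil p_i^{(j)}\rceil$ is either constant or tends to infinity, and let $M_i$ be its limit.

Suppose that $y\in\Lambda_0$ has $|y_i|<M_i$ for all $i$. For large $j$ in the subsequence we have $|y_i|\le\lceil p_i^{(j)}\rceil-1<p_i^{(j)}$, so $y=0$. Thus $A(M)$ is proper, and the upper bound in the theorem follows.

Now fix $t\in\Z_{>0}$. For large $j$, all points of $\Lambda^{(j)}$ in $t(Q-Q)$ belong to $\Lambda_0$. Up to a null set, $tQ$ is the disjoint union of the cubes $x+[0,1)^d$ with $x\in\Z^d$ and $0\le x_i<tN_i$. Two of these cubes have the same image modulo $\Lambda^{(j)}$ if they give the same element of $A(tN)$, and disjoint images otherwise. Hence $\vol(tQ/\Lambda^{(j)})=|A(tN)|$ for large $j$. Letting $j\to\infty$ gives the lower bound. \qed

\subsection{Examples showing that the loss is necessary}\label{sec:examples}

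For Theorem~\ref{thm:main} we use the classical planar example. Let $\varphi=(1+\sqrt5)/2$, and let $\Lambda$ consist of the pairs $(u,u')$, where $u\in\Z[\varphi]$ and $u'$ is its conjugate. Then $\det\Lambda=\sqrt5$. Suppose that $[0,p_1]\times[0,p_2]$ packs, and choose $j\in\Z$ with $\varphi^j<p_1\le\varphi^{j+1}$. The lattice point $(\varphi^j,(-\varphi)^{-j})$ forces $p_2\le\varphi^{-j}$, so $p_1p_2\le\varphi$. Taking direct sums, with one copy of $\Z$ if $n$ is odd, we see that $c^n$ in \eqref{eq:main} cannot be replaced by anything larger than $(\varphi/\sqrt5)^{\lfloor n/2\rfloor}$.

For Theorem~\ref{thm:gap}, let $d=2k$, take the generators $e^1,e^1,\dots,e^k,e^k$ in $\Z^k$, and let all $N_i=2$. Then $|A(N)|=3^k$. If $A(M)$ is proper, one of the two entries of $M$ in each pair equals $1$, so $\prod_i\min\{M_i,N_i\}\le2^k$.

The boxes cannot be found by greedy enlargement, even in low dimension. In $\Z$, take $g_1=1$, $g_2=m\ge2$ and $N=(m^3,m)$. The vector $M=(m,m)$ is maximal among the vectors $M\le N$ for which $A(M)$ is proper. Yet $|A(M)|=m^2$, while $|A(N)|\ge m^3$.

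Similarly, one cannot require $P\supseteq Q$ in Corollary~\ref{cor:two}(b). Let $\Lambda$ be generated by $(1,-\frac12,-\frac12)$, $(-\frac12,1,-\frac12)$ and $(m,m,m)$, where $m\ge1$. The unit cube packs. No side of it can be lengthened, because $\Lambda$ contains the three permutations of $(1,-\frac12,-\frac12)$. Its packing density is $4/(9m)$, which tends to $0$.

\end{document}
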